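\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Block}{\mathrm{Block}}
\newcommand{\fl}{\mathrm{flag}}

\begin{document}

\title{A hybrid agent for stochastic environments:\\ prediction error replaces the number of rewards in the learning time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum access to an environment can shorten reinforcement learning. Hamann and W\"olk considered deterministic environments and agents that learn only from rewarded epochs. They showed that a classical learning time $\av{T}_c$ with $\av{J}$ rewards can be reduced to $O(\sqrt{\av{T}_c\av{J}})$, which is no gain once rewards are frequent. Here, we construct a hybrid agent for an arbitrary classical agent in a stochastic environment, whose quantum version may leave an unknown record of its internal randomness. The agent uses any predictor that spreads each prediction over at most $d$ observations. We prove $\av{T}_q\le\alpha\sqrt{d\,\av{T}_c(\av{D}+1)}$, where $\alpha$ is a universal constant and $D$ is the accumulated squared Hellinger error of the predictor. Always predicting ``no reward'' recovers the earlier bound up to a constant. For binary rewards, a predictor without prior knowledge replaces $J$ by the number of distinct rewarded actions, times a logarithm. We also reproduce the complete classical history of length $t$ with error $\epsilon$ in $O(\sqrt{dt(D+\ln(1/\epsilon))})$ epochs. This is optimal for constant $d$, and some dependence on $d$ is necessary.
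\end{abstract}

\maketitle

\section{Introduction}

In reinforcement learning (RL), an agent improves its policy by interacting with an environment. If the interaction can be carried out coherently, quantum search finds rare rewards quadratically faster \cite{DTB}. Hamann and W\"olk \cite{HW} turned this into a statement about the whole learning process. Their hybrid agent performs the policy updates of a given classical agent and learns in
\begin{equation}\label{eq:HW}
\av{T}_q\le\alpha\sqrt{\av{T}_c\av{J}}
\end{equation}
epochs, where $J$ is the number of rewards needed for learning. The agent has been realized experimentally \cite{Saggio} and extended to unknown episode lengths \cite{SW}. Equation~(\ref{eq:HW}) is proved for deterministic environments and for agents that ignore unrewarded epochs.

A related bound is known in query complexity. A decision tree of depth $T$ can be evaluated with $O(\sqrt{TG})$ quantum queries if its answers can be guessed with $G$ mistakes \cite{LL,BT,CMP}. This allows arbitrary update rules. However, a reward that occurs at random with probability $1/4$ is guessed wrongly in a constant fraction of all epochs. Then both $J$ and $G$ are proportional to $T$, and neither bound gives a speedup.

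Speedups in stochastic environments are known for algorithms built around quantum mean estimation \cite{Wang,Wan,Dor}. These replace the classical learning rule by a new one. Closest in spirit to our work is the theorem of Belovs \cite{Belovs} that distinguishing two known distributions takes a number of queries of the order of their inverse Hellinger distance.

In this paper, we show that the agent only has to predict the \emph{distribution} of its next observation. The accumulated error of these predictions takes the place of $J$ in Eq.~(\ref{eq:HW}). The result holds for every classical update rule. It assumes no model class for the environment and no knowledge of the learning time or of the quality of the predictor.

Section~\ref{sec:rl} fixes the classical setting, and Sec.~\ref{sec:q} states the quantum subroutine. The hybrid agent is described in Sec.~\ref{sec:agent} and analyzed in Sec.~\ref{sec:analysis}. Section~\ref{sec:end} discusses limitations. The construction of the subroutine is given in App.~\ref{app:block}.

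\section{Classical reinforcement learning}\label{sec:rl}

The environment is reset after each epoch. At the start of an epoch, the agent chooses an action $a$ from a finite set. This may be a whole sequence of moves or a rule for responding to percepts. It then receives an observation $y$ from a finite set $\mathcal Y$ with an unknown probability $P(y|a)$. The observation contains the reward and whatever else the update rule uses. We write $\bot$ for a distinguished observation, such as ``no reward''.

\subsection{Histories and learning time}

A history is a sequence $h_t=((a_1,y_1),\dots,(a_t,y_t))$. A classical agent is any assignment of a policy $\Pi_h$, that is, a distribution over actions, to every finite history $h$. We call the agent \emph{reward-driven} if all unrewarded epochs give the observation $\bot$ and $\Pi_h$ depends only on the rewarded entries of $h$. These are the agents of Ref.~\cite{HW}.

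Fix a set of \emph{good} policies, which may depend on the environment. An example is the set of policies whose winning probability reaches a threshold $Q_l$. The learning time $T$ is the least $t\ge1$ such that $\Pi_{h_s}$ is good for all $s\ge t$. Reference~\cite{HW} uses the first time at which the policy is good. The two times agree if a good policy is never lost, and Corollary~\ref{cor:HW} treats the first time without that assumption.

\subsection{Prediction}

A \emph{predictor of width $d$} assigns to each history $h$ and action $a$ a distribution $\hat P_h(\cdot|a)$ supported on at most $d$ observations. The support may depend on $h$ and $a$, and the true observation may lie outside it. The prediction error in epoch $t$ and its running sum are
\begin{equation}\label{eq:D}
\ell_t=1-\sum_y\sqrt{P(y|a_t)\,\hat P_{h_{t-1}}(y|a_t)}\in[0,1],
\qquad D_t=\sum_{s\le t}\ell_s .
\end{equation}
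Thus $\ell_t$ is a squared Hellinger distance. If both the environment and the predictor are deterministic, $D_t$ counts wrong guesses. A coin whose bias is predicted correctly contributes nothing, however it lands.

\section{Quantum-enhanced sampling of histories}\label{sec:q}

The quantum environment is a unitary $U_E=\sum_a\ket a\bra a\otimes U_a$ with
\begin{equation}\label{eq:U}
U_a\ket0=\sum_y\sqrt{P(y|a)}\,\ket y\ket{g_{a,y}} .
\end{equation}
The \emph{records} $g_{a,y}$ are arbitrary unknown unit vectors in a finite-dimensional space $\mathcal G$. They can contain random seeds, hidden states and unused percepts. Any simulator that is run reversibly has this form, and so does the environment unitary of Ref.~\cite{HW}. Each controlled use of $U_E$ or $U_E^\dagger$ counts as one epoch. As in Ref.~\cite{HW}, operations that do not involve the environment are not counted. All constants below are universal, and $\alpha$ may change from one statement to the next.

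\begin{lemma}\label{lem:block}
For all integers $n,m\ge1$ there is a procedure $\Block(n,m)$ that extends the current history by at most $n$ entries and uses at most $C\sqrt{dnm}$ epochs. For $n\le m$ it plays $n$ classical epochs.

Any adaptive sequence of calls can be coupled to a history of the classical agent so that, given the outputs and the success of all earlier calls, a call succeeds with probability at least $1-2e^{-m}$. Success means that the new entries are the next entries of the classical history, and that either there are $n$ of them or their prediction errors sum to at least $m$.
\end{lemma}

We call the result \emph{full} if it has $n$ entries and \emph{short} otherwise. The lemma makes no promise about the predictor. A poor predictor only causes short results.

The proof in App.~\ref{app:block} has three main ingredients. First, we rotate the state (\ref{eq:U}) without changing any probability $P(y|a)$, in such a way that the record disappears where the prediction is right. Second, we generate the rotated state by a feedback circuit of amortized cost $O(d/w+w\ell_t)$, where $w$ is a free weight. Balancing the two terms over $n$ steps with total error $m$ gives $\sqrt{dnm}$. Third, the circuit raises flags at a rate controlled by the prediction error. Counting these flags lets it stop in time although $D_t$ is unknown.

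We rely on several existing ideas. The two reciprocal weights are analogous to those of Beigi and Taghavi \cite{BT}. The feedback circuit is a transducer in the sense of Belovs, Jeffery and Yolcu \cite{BJY}. Transducers built from Cayley transforms, and their precise implementation by averaging over run lengths, appear in Refs.~\cite{CGWZ,An}. Analytic continuation combined with a smooth window is used for this purpose in Ref.~\cite{Passive}. We prove the versions that we need.

\section{Description of the hybrid agent}\label{sec:agent}

The hybrid agent obtains a history from calls to $\Block$ and applies the classical update rule to it. It has two modes.

The \emph{continuing agent} builds a single history with a prescribed error probability $\epsilon$. It starts with $n=m=1$ and repeats the following for $j=1,2,\dots$:
\begin{enumerate}
\item Replace $m$ by $\max(m,\lambda_j)$, where $\lambda_j=\lceil\ln(4j^2/\epsilon)\rceil$.
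\item Call $\Block(n,m)$ and adopt the policy $\Pi_h$ of the extended history $h$.
\item Double $n$ if the result was full. Otherwise double $m$.
\end{enumerate}

After an error, a general classical agent might never learn. To bound the unconditional average learning time, we use the \emph{restarting agent}. It performs independent rounds $i=0,1,\dots$:
\begin{enumerate}
\item Start from the empty history with $n=m=1$.
\item For $j=0,\dots,i$, call $\Block(n,(i-j+5)m)$. After each call, double $n$ if the result was full and double $m$ otherwise.
\item Adopt the policy of the final history and hold it until the next round ends.
\end{enumerate}
At call $j$ we have $nm=2^j$. Hence round $i$ uses at most
\begin{equation}\label{eq:round}
C\sum_{j=0}^i\sqrt{d\,2^j(i-j+5)}=O(\sqrt{d\,2^i})
\end{equation}
epochs. We pad each round to this length, so that rounds end at fixed times.

\section{Analysis of the hybrid agent}\label{sec:analysis}

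We first compare the histories of the two agents and then their learning times. Afterwards we consider limited coherence and lower bounds. In Theorems~\ref{thm:hist}--\ref{thm:noise}, the environment, the classical agent and the predictor of width $d$ are arbitrary.

\subsection{Distribution of histories}

\begin{theorem}\label{thm:hist}
Let $0<\epsilon\le1/3$. The continuing agent can be coupled to the classical agent so that, with probability at least $1-\epsilon$, their infinite histories coincide and every $h_t$ is obtained within
\[
\alpha\sqrt{d\,t\,\bigl[D_t+\ln(\ln(3t)/\epsilon)\bigr]}
\]
epochs. If a single length $t$ is given in advance, $h_t$ can be obtained with the same probability within
\begin{equation}\label{eq:fixed}
\alpha\sqrt{d\,t\,\bigl[D_t+\ln(1/\epsilon)\bigr]}
\end{equation}
epochs.
\end{theorem}

\begin{proof}
Some call fails with probability at most $\sum_j2e^{-\lambda_j}<\epsilon$. Suppose that none fails, and let entry $t$ come from call $j$, with parameters $n$ and $m$.

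The earlier full results have lengths $1,2,\dots,n/2$, so $n\le t$. Each earlier short result had a second parameter of at most $D_t$. Therefore $m\le\max(\lambda_j,2D_t)$, and there were at most $1+\log_2t$ short results. It follows that $j\le2+2\log_2t$. The product $nm$ at least doubles from call to call, so the total cost is $O(\sqrt{dnm})$. This is the first bound.

If $t$ is given, let $n$ always be the number of missing entries, and use $m=\lambda_1,2\lambda_1,4\lambda_1,\dots$. The failure probabilities sum to at most $\epsilon$. Without failure, the last $m$ is at most $\max(\lambda_1,2D_t)$. Summing the costs $C\sqrt{dtm}$ gives Eq.~(\ref{eq:fixed}).
\end{proof}

The history includes all unrewarded epochs and their order. Every guarantee on the policy of a classical agent after $t$ epochs therefore carries over, up to probability $\epsilon$.

\subsection{Learning time}

Let $\av{T}_q$ be the average number of epochs until the hybrid agent adopts a good policy, and write $D=D_T$ for the prediction error accumulated during classical learning. Our main result is the following.

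\begin{theorem}\label{thm:main}
If $\av{T}_c<\infty$, the restarting agent satisfies
\begin{equation}\label{eq:main}
\av{T}_q\le\alpha\sqrt{d\,\av{T}_c\,(\av{D}+1)} .
\end{equation}
Moreover, at each epoch later than the right-hand side, the policy it holds is good with probability at least $9/10$.
\end{theorem}

\begin{proof}
In round $i$, some call fails with probability at most $2\sum_{s\ge5}e^{-s}<1/40$. Suppose that none fails. Let $t$ be the length of the resulting history and $n,m$ the final parameters, so that $nm=2^{i+1}$. The full results give $t\ge n-1$, and the short results give $D_t\ge m-1$. If $t<T$ for the coupled classical history, then
\[
T(D+1)\ge(t+1)(D_t+1)\ge2^{i+1}.
\]
By the Markov and Cauchy--Schwarz inequalities,
\begin{equation}\label{eq:markov}
\Pr\bigl[T(D+1)\ge2^{i+1}\bigr]\le\sqrt{\av{T}_c(\av{D}+1)/2^{i+1}} .
\end{equation}
Let $i_0$ be the first round for which the right-hand side is at most $1/20$. Each round $i\ge i_0$ then ends with a good policy with probability at least $9/10$. By Eq.~(\ref{eq:round}), round $i_0$ ends after $O(\sqrt{d\,2^{i_0}})$ epochs, which proves the second claim. The rounds are independent, so
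\[
\av{T}_q\le O(\sqrt{d\,2^{i_0}})\sum_{s\ge0}(\sqrt2/10)^s=O(\sqrt{d\,2^{i_0}}).
\]
Since $2^{i_0}\le400\av{T}_c(\av{D}+1)$, Eq.~(\ref{eq:main}) follows.
\end{proof}

We next recover Eq.~(\ref{eq:HW}) with its original definition of the learning time.

\begin{corollary}\label{cor:HW}
Consider a reward-driven agent whose initial policy is not good. Let $T$ be the first time at which its policy is good, and let $J$ be the number of rewards up to then. For every predictor of width $d$, there is a hybrid agent with
\[
\av{T}_q\le\alpha\Bigl(\sqrt{d\,\av{T}_c(\av{D}+1)}+\av{J}\Bigr).
\]
For the predictor that always predicts $\bot$, this is $O(\sqrt{\av{T}_c\av{J}})$.
\end{corollary}

\begin{proof}
After round $i$, let the restarting agent hold, for one epoch each, the policies that follow the first $\lceil\sqrt{d\,2^i}\rceil$ rewards of its history. This preserves Eq.~(\ref{eq:round}). Once $i\ge i_0$ and $\sqrt{d\,2^i}\ge20\av{J}$, a round misses the good policy with probability at most $1/40+1/20+1/20=1/8$. The same geometric sum gives the bound.

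If $\bot$ is always predicted, then $d=1$ and $\ell_t=1-\sqrt{1-Q_t}\le Q_t$, where $Q_t$ is the reward probability of $a_t$. The event $T\ge t$ is determined by $h_{t-1}$, so $\av{D}\le\av{\sum_{t\le T}Q_t}=\av{J}$. Finally, $1\le\av{J}\le\av{T}_c$.
\end{proof}

A better predictor needs no prior knowledge. It predicts $\bot$ for an action until that action first gives another observation, and afterwards it uses smoothed empirical frequencies. Appendix~\ref{app:pred} proves the following.

\begin{corollary}\label{cor:N}
Let $|\mathcal Y|=d$. In the setting of Theorem~\ref{thm:main}, let $N$ be the number of distinct actions that give an observation other than $\bot$ up to time $T$, and put $\bar N=1+\av{N}$. There is a predictor for which
\[
\av{T}_q\le\alpha\,d\sqrt{\av{T}_c\,\bar N\,\ln\bigl(2+\av{T}_c/\bar N\bigr)} .
\]
\end{corollary}

For binary rewards, $N$ is at most $J$ and at most the number of actions that can be rewarded. When the latter is bounded, the speedup is quadratic up to a logarithm, however often rewards occur. Appendix~\ref{app:ex} gives a reward-driven agent with $\av{J}=\Theta(\av{T}_c)$ and $\av{D}=O(1)$. There, Eq.~(\ref{eq:main}) improves on the right-hand side of Eq.~(\ref{eq:HW}) quadratically.

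\subsection{Limited coherence}

Each call ends with a measurement. Short coherence times can therefore be handled by using smaller calls.

\begin{theorem}\label{thm:noise}
Suppose that at most $k\ge1$ consecutive epochs can be played coherently. Fix $t$ and $0<\epsilon\le1/3$, and put $\Lambda=\lceil\ln(2t/\epsilon)\rceil$. With probability at least $1-\epsilon$, a hybrid agent reproduces $h_t$ within
\[
\alpha\Bigl(\sqrt{d\,t\,(D_t+\Lambda)}+d\,t\,\Lambda/k\Bigr)
\]
epochs.
\end{theorem}

\begin{proof}
Use $m=\Lambda$ throughout, and put $n_*=\max(1,\lfloor k^2/(C^2d\Lambda)\rfloor)$. Calls with $n\le n_*$ respect the coherence limit. A phase starts with $n=1$, doubles $n$ after each full result and ends with a short result. We cap $n$ at $n_*$ and at the number of missing entries.

Every successful call adds an entry, so a failure occurs with probability at most $2te^{-\Lambda}\le\epsilon$. Without failure there are at most $1+D_t/\Lambda$ phases. Full results of length $n_*$ cost at most $C\sqrt{d\Lambda/n_*}=O(d\Lambda/k)$ per entry. In a phase that adds $s$ entries, every call has $n\le s+1$, and the remaining calls cost $O(\sqrt{ds\Lambda})$ in total. Summing over the phases with the Cauchy--Schwarz inequality proves the claim.
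\end{proof}

The corresponding bound in Ref.~\cite{HW} has no factor $\Lambda$, but it requires a reward-driven agent and winning probabilities of order $k^{-2}$ or less.

\subsection{Lower bounds}

Equation~(\ref{eq:fixed}) is optimal for constant $d$, and the dependence on $d$ cannot be removed. Both facts follow from known query lower bounds, as shown in App.~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
(a) Let $1\le m\le t/2$ and $2^{-t}\le\epsilon\le1/6$. There are an agent and a predictor of width one with the following property. Suppose that a procedure reproduces $h_t$ with error at most $\epsilon$ in every environment, and stops within $k$ epochs with probability at least $1-\epsilon$ whenever $D_t\le m$. Then $k=\Omega(\sqrt{t(m+\ln(1/\epsilon))})$.

(b) For every $t$ there are an agent and a predictor, of sufficiently large width, such that no procedure with at most $t/2$ epochs reproduces $h_t$ with error at most $1/10$ in all environments with $D_t\le1$.
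\end{theorem}

\section{Conclusions and outlook}\label{sec:end}

We have bounded the learning time of a hybrid agent in terms of the error with which it predicts the statistics of its environment. The bound applies to arbitrary update rules and to stochastic environments with unknown records. Up to a constant, it contains the bound of Hamann and W\"olk, and it can be quadratically smaller.

The agent of Ref.~\cite{HW} keeps advantages in its own setting. It reproduces rewarded histories exactly, its constant is small and its circuit is simple. Our constants are large, and our circuit evaluates the update rule and the predictor in superposition. For general agents, Theorem~\ref{thm:lower}(a) shows that some error has to be accepted.

We have not determined whether $\sqrt d$ is the optimal dependence on the width, or whether the logarithm in Theorem~\ref{thm:noise} is needed. Gate counts and noise within a coherent call are also left open.

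\appendix

\section{Lemma \ref{lem:block}}\label{app:block}

For $n\le m$, playing $n\le\sqrt{nm}$ classical epochs suffices. Let $n>m$ and put
\[
w=\sqrt{dn/m},\qquad M=120m,
\]
so that $w^2>d$. We draw an action $a(h)\sim\Pi_h$ independently for every finite history $h$, when it is first needed, and keep it for all calls that extend the same run. No history is visited twice, so the classical law is unchanged. We condition on these actions. An operator is \emph{known} if it does not depend on the environment.

\subsection{Removing the record}

Fix a history $h$. Let $p_y$ and $\hat p_y$ be the true and predicted probabilities for the action $a=a(h)$, and let $\ell=\frac12\sum_y(\sqrt{p_y}-\sqrt{\hat p_y})^2$ be the error (\ref{eq:D}). Adjoin a unit vector $\ket*$ orthogonal to $\mathcal G$. Put $\mathcal O_y=\ket y\otimes(\mathcal G\oplus\mathbb C\ket*)$ and $\mathcal O=\bigoplus_y\mathcal O_y$, and define
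\[
x_y=\sqrt{p_y}\,\ket y\ket{g_{a,y}},\qquad e_y=\ket y\ket*,\qquad
\psi=\sum_yx_y,\qquad \phi=\sum_y\sqrt{\hat p_y}\,e_y .
\]
Let $X=\sum_y\ket{x_y}\bra{e_y}$ and $A=X-X^\dagger$. Then $Ae_y=x_y$ and $Ax_y=-p_ye_y$.

Call $y$ \emph{likely} if $\hat p_y\ge w^{-2}$. Put $s_y=\sqrt{\hat p_y}$ for likely $y$ and $s_y=1$ otherwise, and let $S$ act as $s_y$ on $\mathcal O_y$. The operator $A$ is anti-Hermitian and commutes with $S$, so
\begin{equation}\label{eq:res}
\|(S\pm A)^{-1}\|\le w,\qquad\|(S\pm A)^{-1}S\|\le1 .
\end{equation}
Define
\[
\chi=(S+A)^{-1}\psi=\sum_y\frac{s_yx_y+p_ye_y}{s_y^2+p_y},\qquad
\tau=2S\chi-\psi=\sum_y\frac{(s_y^2-p_y)x_y+2s_yp_ye_y}{s_y^2+p_y}.
\]
Write $\tau_y$ and $\phi_y$ for the components in $\mathcal O_y$. Since $x_y\perp e_y$ and at most $d$ observations are likely,
\begin{equation}\label{eq:chi}
\|\tau_y\|^2=p_y,\qquad\|\chi\|^2=\sum_y\frac{p_y}{s_y^2+p_y}\le d+1 .
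\end{equation}
Thus $\tau$ gives exactly the true distribution of observations. Each overlap $\av{\phi_y|\tau_y}$ is real and nonnegative. Put
\[
\delta=(\tau-\phi)/\sqrt2,\qquad\gamma=\|\delta\|^2=1-\av{\phi|\tau}\in[0,1].
\]
For likely $y$,
\[
\|\tau_y-\phi_y\|^2=p_y+\hat p_y-\frac{4p_y\hat p_y}{p_y+\hat p_y}
=\frac{(p_y-\hat p_y)^2}{p_y+\hat p_y}\le2(\sqrt{p_y}-\sqrt{\hat p_y})^2 .
\]
For the other $y$, this squared norm is at most $p_y+\hat p_y\le2(\sqrt{p_y}-\sqrt{\hat p_y})^2+3\hat p_y$. Their total predicted probability is at most $d/w^2=m/n$. Hence
\begin{equation}\label{eq:gamma}
\gamma\le2\ell+\frac{3m}{2n}.
\end{equation}

\subsection{A linear system for one attempt}

Define $K:\mathbb C\oplus\mathcal O\to\mathcal O\oplus\mathcal O$ by
\[
K(\sigma,\mu)=\Bigl(\tfrac1{\sqrt2}\bigl[2S\mu-\sigma(\psi+\phi)\bigr],\ (S+A)\mu-\sigma\psi\Bigr).
\]
Using $(S+A)^\dagger=S-A$, substitution gives
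\begin{equation}\label{eq:K}
K(1,\chi)=(\delta,0),\qquad
K^\dagger\bigl(\beta,-\sqrt2(S-A)^{-1}S\beta\bigr)=(\av{\delta|\beta},0).
\end{equation}
Let $\mathcal P=\mathbb C\oplus\mathcal O$, and let $\mathcal K=(\mathbb C\oplus\mathcal O)\oplus(\mathcal O\oplus\mathcal O)$ have coordinates $(\sigma,\mu,\beta,\nu)$. Define $B,Z:\mathcal P\to\mathcal K$ and the anti-Hermitian operator $Y$ on $\mathcal P$ by
\begin{align*}
B(\sigma,\beta)&=(\sqrt w\,\sigma,\ 0,\ \beta/\sqrt w,\ 0),\\
Z(\sigma,\beta)&=\bigl(\sigma/\sqrt w,\ \sigma\chi/\sqrt w,\ \sqrt w\,\beta,\ -\sqrt{2w}\,(S-A)^{-1}S\beta\bigr),\\
Y(\sigma,\beta)&=(\av{\delta|\beta},\ -\sigma\delta).
\end{align*}
On $\mathcal K$, put
\[
\Xi=\begin{pmatrix}0&K^\dagger\\-K&0\end{pmatrix},\qquad G=BB^\dagger+\Xi .
\]
We have $B^\dagger Z=1$, and Eq.~(\ref{eq:K}) gives $GZ=B(1+Y)$. The block of $G$ on the coordinates $(\mu,\nu)$ is $G_0(\mu,\nu)=((S-A)\nu,-(S+A)\mu)$. Eliminating these coordinates by the Schur complement formula, and using $\Xi^\dagger=-\Xi$, yields
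\begin{equation}\label{eq:inv}
G^{-1}=Z(1+Y)^{-1}Z^\dagger+G_0^{-1},
\end{equation}
where $G_0^{-1}$ is extended by zero. By Eqs.~(\ref{eq:res}) and (\ref{eq:chi}),
\[
\|Z(\sigma,\beta)\|^2\le3d|\sigma|^2/w+3w\|\beta\|^2 .
\]
In particular $\|Z\|^2\le3w$. Since $\|(1+Y)^{-1}\|\le1$ and $B^\dagger G_0^{-1}=0$, we obtain
\begin{equation}\label{eq:norms}
\|G^{-1}\|\le4w,\qquad\|B^\dagger G^{-1}\|^2\le3w .
\end{equation}

Let $\xi=(1,0)\in\mathcal P$, $u_1=G^{-1}B\xi$ and $f_1=2B^\dagger u_1-\xi$. From $(1+Y)(1,\delta)=(1+\gamma)\xi$ we find
\begin{equation}\label{eq:u}
u_1=\frac{Z(1,\delta)}{1+\gamma},\qquad
\|u_1\|^2\le3w\,(\gamma+m/n),\qquad
f_1=\frac{(1-\gamma,\,2\delta)}{1+\gamma}.
\end{equation}
The known map $\Gamma(\sigma,\beta)=\sigma\phi+(1-\ket\phi\bra\phi)\beta/\sqrt2$ is a contraction from $\mathcal P$ to $\mathcal O$, and $\Gamma f_1=\tau/(1+\gamma)$. We \emph{split} a vector $f\in\mathcal P$ by the known isometry
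\[
f\mapsto\Gamma f\oplus\sqrt{1-\Gamma^\dagger\Gamma}\,f\ \in\ \Bigl(\bigoplus_y\mathcal O_y\Bigr)\oplus\mathcal O_\fl,\qquad\mathcal O_\fl=\mathcal P .
\]
Splitting $f_1$ and measuring the summand is one \emph{attempt}. It raises a flag with probability
\begin{equation}\label{eq:q}
q=1-(1+\gamma)^{-2},\qquad\tfrac34\gamma\le q\le\min(2\gamma,\tfrac34).
\end{equation}
Otherwise it gives an observation with the exact distribution $p$.

\subsection{The feedback circuit}

The part of $K$ that is not known is
\[
K_E(\sigma,\mu)=\bigl(-\sigma\psi/\sqrt2,\ X\mu-X^\dagger\mu-\sigma\psi\bigr).
\]
The map $\sigma\mapsto\sigma\psi$ is a block of $U_a$. The map $X$ is also a block of a circuit with one epoch: prepare $\psi$ in a new register, subtract its observation from the old one modulo $|\mathcal Y|$, and project the old register onto $\ket0\ket*$. The four coefficients in $K_E$ have absolute values summing to less than $4$. By a linear combination of unitaries \cite{GSLW}, $K_E/4$ is therefore a block of a unitary $V$ that uses $O(1)$ epochs. This circuit depends on $h$ only through $a(h)$.

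Let $\Xi_E$ be $\Xi$ with $K$ replaced by $K_E$, so that $G-\Xi_E$ is known. The unitary
\[
\Omega=\begin{pmatrix}0&-V^\dagger\\V&0\end{pmatrix}
\]
acts on a space $\mathcal L\supset\mathcal K$. With $P_{\mathcal K}$ the projector onto $\mathcal K$, it satisfies $\Omega^2=-1$ and $P_{\mathcal K}\Omega P_{\mathcal K}=-\Xi_E/4$.

Define a known map $W:(\zeta,c')\mapsto(f,c)$ on $\mathcal P\oplus\mathcal L$ by
\begin{equation}\label{eq:W}
(4+G-\Xi_E)u=B\zeta+2P_{\mathcal K}c',\qquad f=2B^\dagger u-\zeta,\qquad c=4u-c'.
\end{equation}
The operator on the left has Hermitian part $4+BB^\dagger$, so $u\in\mathcal K$ is uniquely determined. The map $W$ is unitary, because
\[
\|f\|^2+\|c\|^2-\|\zeta\|^2-\|c'\|^2
=4\bigl(\|B^\dagger u\|^2+4\|u\|^2-\mathrm{Re}\av{u|B\zeta+2c'}\bigr)=0 .
\]

For $|z|<1$, the feedback equation $(f,c)=W(\xi,z\Omega c)$ has a unique solution by the contraction principle. For $z^2\ne-1$ we have $(1+z\Omega)^{-1}=(1-z\Omega)/(1+z^2)$. Inserting this in Eq.~(\ref{eq:W}) shows that the feedback equation is equivalent to
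\begin{equation}\label{eq:loop}
(G+E(z))u=B\xi,\qquad f=2B^\dagger u-\xi,\qquad c=4(1+z\Omega)^{-1}u,
\end{equation}
where
\[
E(z)=\frac{4(1-z^2)-(1-z)^2\,\Xi_E}{1+z^2}.
\]

Let $\rho=\eta/w$ for a small universal constant $\eta\le1/8$, and let $|z-1|<2\rho$. Then $\|E(z)\|=O(\eta/w)$. By Eq.~(\ref{eq:norms}), $\|G^{-1}E(z)\|\le1/2$ if $\eta$ is small. So Eq.~(\ref{eq:loop}) continues the solution holomorphically to this disc, with $\|u(z)\|\le2\|u_1\|$ and $f(1)=f_1$. We have
\[
f(z)-f_1=-2B^\dagger G^{-1}E(z)u(z),\qquad\|f(z)\|^2=1+(|z|^2-1)\|c(z)\|^2,
\]
where the second identity is the unitarity of $W$. Also $\|c(z)\|=O(\|u_1\|)$. Equations~(\ref{eq:norms}) and (\ref{eq:u}) now give
\[
\|f(z)-f_1\|^2\le O(\eta^2)(\gamma+m/n),\qquad\|f(z)\|^2\le1+O(\eta)(\gamma+m/n).
\]

Let $\omega_y(z)$ and $\omega_\fl(z)$ be the squared norms of the components obtained by splitting $f(z)$. Then $\omega_\fl(z)\ge q/2-\|f(z)-f_1\|^2$. With Eq.~(\ref{eq:q}) and $\eta$ small enough,
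\begin{equation}\label{eq:key}
\sum_y\omega_y(z)+\tfrac12\omega_\fl(z)
\le1+O(\eta)(\gamma+m/n)-\tfrac3{16}\gamma\le1+\frac mn .
\end{equation}
The right-hand side no longer depends on the unknown error $\gamma$.

\subsection{The tree of attempts}

An \emph{ideal call} makes attempts until it has $n$ observations or $M$ flags. An observation $y$ extends the history $h$ by $(a(h),y)$, and a flag leaves $h$ unchanged. The possible sequences of results form a finite tree of depth at most $n+M\le121n$. We keep all branches, including those of probability zero.

Assign the space $\mathcal R_\emptyset=\mathbb C$ to the root and $\mathcal R_{vo}=\mathcal R_v\otimes\mathcal O_o$ to the child of $v$ with result $o\in\mathcal Y\cup\{\fl\}$. At an inner node $v$, take $W$ and $\Omega$ for the history at $v$. Attaching $\xi$, applying $1\otimes W$ and splitting the first output defines a known isometry
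\[
\mathcal R_v\oplus(\mathcal R_v\otimes\mathcal L)\to\Bigl(\bigoplus_o\mathcal R_{vo}\Bigr)\oplus(\mathcal R_v\otimes\mathcal L).
\]
Composing these from the root downwards gives a known isometry $\mathbf W:\mathbb C\oplus\mathbf L\to\mathbf R\oplus\mathbf L$. Here $\mathbf R$ is the direct sum of $\mathcal R_v$ over the leaves, and $\mathbf L$ is the direct sum of $\mathcal R_v\otimes\mathcal L$ over the inner nodes. Let $\boldsymbol\Omega$ be the direct sum of the operators $1\otimes\Omega$ on $\mathbf L$. It uses only $O(1)$ epochs, because the action can be computed from $v$ in superposition.

For $|z|<1$, let $F(z)=\sum_{s\ge0}F_sz^s$ be the output in the unique solution of $(F,c)=\mathbf W(1,z\boldsymbol\Omega c)$. Since $\mathbf W$ is an isometry, $\|F(z)\|\le1$. The equation can be solved node by node from the root. The component of $F(z)$ at a leaf is thus the tensor product of the split components of the vectors $f(z)$ along its path.

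Consequently, $F$ extends holomorphically to $|z-1|<2\rho$, and measuring the leaf in the unit vector $F(1)$ samples an ideal call. On this disc, Eq.~(\ref{eq:key}) and induction over the depth give
\[
\sum_{\text{leaves }v}2^{-\#\text{flags}(v)}\,\|F(z)_v\|^2\le(1+m/n)^{121n}.
\]
No leaf has more than $M$ flags. Hence
\begin{equation}\label{eq:F}
\|F(z)\|\le(2^Me^{121m})^{1/2}\le e^M .
\end{equation}

\subsection{Preparing $F(1)$}

Put $b=\lceil9/\rho\rceil$ and $L=3Mb=O(\sqrt{dnm})$. Let $I$ be the sum of $3M$ independent uniform variables on $\{0,\dots,b-1\}$ and one further independent uniform variable on $\{0,\dots,L-1\}$. Its distribution $\pi$ is supported on $\{0,\dots,2L-1\}$ and satisfies $\pi_j\le1/L$. Define
\[
\tilde F=\sum_j\pi_j\sum_{s\le j}F_s .
\]
By the residue theorem,
\[
\tilde F-F(1)=\frac1{2\pi i}\oint\frac{F(z)\,\av{z^{-I}}}{z(1-z)}\,dz,
\]
where the contour is the boundary of $\{|z|\le r\}\cup\{|z-1|\le\rho\}$ with $1-\rho<r<1$. We bound $\|F\|$ by $e^M$ and let $r\to1$. On the limiting contour, $1\le|z|\le3/2$ and $|z-1|\ge\rho$. Summing the geometric series for each of the first $3M$ variables gives
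\[
|\av{z^{-I}}|\le\Bigl(\frac3{b|z-1|}\Bigr)^{3M}\le3^{-3M}\frac\rho{|z-1|}.
\]
The arc around $1$ and the rest of the unit circle each contribute at most $1$ to $\frac1{2\pi}\int\rho\,|z-1|^{-2}|dz|$. Therefore
\begin{equation}\label{eq:err}
\|\tilde F-F(1)\|\le2e^M3^{-3M}\le2e^{-2M}.
\end{equation}

The circuit acts on the direct sum of $\mathbf L$ and $2L$ slots, each a copy of $\mathbb C\oplus\mathbf R$. We extend $\mathbf W$ to a known unitary on one slot plus $\mathbf L$. Start with amplitude $1/\sqrt{2L}$ in the summand $\mathbb C$ of every slot and zero in $\mathbf L$. For $j=0,\dots,2L-1$, apply $\boldsymbol\Omega$ and then apply $\mathbf W$ to slot $j$ and $\mathbf L$. This is the recursion
\[
(\mathrm{out}_j,c_j)=\mathbf W\bigl(1/\sqrt{2L},\,\boldsymbol\Omega c_{j-1}\bigr),\qquad c_{-1}=0,
\]
whose solution is $\mathrm{out}_j=\sum_{s\le j}F_s/\sqrt{2L}$. Projecting the slot index onto $\sum_j\pi_j\ket j/\|\pi\|_2$ leaves $\tilde F/(\sqrt{2L}\,\|\pi\|_2)$.

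The prefactor is known and at least $1/\sqrt2$. We lower it to exactly $1/2$ with an ancilla qubit. One step of amplitude amplification \cite{BHMT} then produces a unit vector whose marked component is $\frac12(3-\|\tilde F\|^2)\tilde F$. By Eq.~(\ref{eq:err}), this component is within $6e^{-2M}$ of $F(1)$. The trace distance from the state $F(1)$ is thus at most $\sqrt{12}\,e^{-M}\le e^{-m}$.

The procedure $\Block(n,m)$ measures the mark and the leaf, and returns the entries on the path to that leaf. It returns no entries if the mark is absent. It uses $O(L)=O(\sqrt{dnm})$ epochs, and its output is within total variation distance $e^{-m}$ of an ideal call.

\subsection{Short results and coupling}

Consider the ideal attempts without the stopping rule. Let $\kappa_j$ be the number of flags between observations $j-1$ and $j$, and let $q_j,\gamma_j$ be the values at that history. Given the past, $\kappa_j$ is geometric, and Eq.~(\ref{eq:q}) gives
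\[
\av{(7/6)^{\kappa_j}}=\frac{1-q_j}{1-7q_j/6}\le1+\tfrac43q_j\le e^{3\gamma_j}.
\]
So $\prod_{j\le s}(7/6)^{\kappa_j}e^{-3\gamma_j}$ is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, it stays below $e^m$ for all $s$, except with probability $e^{-m}$.

Suppose that it does, and that flag number $M$ occurs after $s-1<n$ observations with total prediction error $\Delta$. The pending epoch has error at most $1$. Equation~(\ref{eq:gamma}) then gives
\[
18m\le M\ln(7/6)\le m+3\sum_{j\le s}\gamma_j\le m+6(\Delta+1)+\tfrac92m .
\]
Since $m\ge1$, this implies $\Delta\ge m$.

Finally, couple each actual call maximally to an ideal call. After the first failure or the last call, continue the ideal history by classical epochs. Each observation in this history has the conditional law $P(\cdot|a(h))$ given everything before it, so it is a history of the classical agent. A call fails only if the two outputs differ or the supermartingale reaches $e^m$. This has conditional probability at most $2e^{-m}$, which proves Lemma~\ref{lem:block}. \qed

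\section{Corollary \ref{cor:N}}\label{app:pred}

Call an action \emph{active} once it has given an observation other than $\bot$. For an inactive action, predict $\bot$. For an active action, use Laplace's rule $\hat P(y)=(k_y+1)/(k+d)$, where $k$ counts its uses after activation and $k_y$ counts those that gave $y$.

We recall the standard estimate for this rule \cite{CL}. It assigns to a sequence with counts $k_y$ the probability
\[
\binom{k+d-1}{d-1}^{-1}\frac{\prod_yk_y!}{k!},
\]
whereas the true probability of that sequence is at most $\prod_yk_y!/k!$. The logarithm of the ratio of the true to the predicted probability is therefore at most $(d-1)\ln(1+k)$.

Let $N_t$ be the number of active actions after $t$ epochs. Let $R_t$ be the sum of $\ln(P/\hat P)$, evaluated at the observed $y$, over the epochs up to $t$ whose action was already active. By concavity,
\[
R_t\le(d-1)N_t\ln(1+t/N_t),
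\]
where the right-hand side is zero for $N_t=0$.

The process $\exp(D_t/2-N_t-R_t/4)$ is a supermartingale. For an inactive action with $Q=1-P(\bot|a)$, its mean growth factor is at most $e^{Q/2}(1-(1-e^{-1})Q)\le1$. For an active action, the Cauchy--Schwarz inequality bounds it by $(e^\ell(1-\ell))^{1/2}\le1$. By Ville's inequality, the supremum of its logarithm has mean at most $1$. Evaluating at $T$, which need not be a stopping time, gives
\[
\av{D}\le2+2\av{N}+\tfrac12\av{R_T}\le2\bar N+\tfrac12(d-1)\bar N\ln\bigl(1+\av{T}_c/\bar N\bigr).
\]
The last step uses that $x\ln(1+t/x)$ is jointly concave and increasing in $x$. Theorem~\ref{thm:main} now gives the claim. \qed

\section{Theorem \ref{thm:lower}}\label{app:lower}

In both parts, the agent plays $t$ different actions in a fixed order.

(a) Take deterministic binary rewards and always predict $\bot$. Then $U_E$ is the standard oracle for a string of $t$ bits, and $D_t$ is its Hamming weight. Stop the procedure after $k$ epochs, and report a weight above $m$ unless it has returned a history with at most $m$ rewards. This computes a threshold function with error at most $2\epsilon$. The acceptance probability is a polynomial of degree at most $2k$ \cite{Beals}. In the stated range, a polynomial approximating this threshold function with error $2\epsilon$ has degree $\Omega(\sqrt{tm}+\sqrt{t\ln(1/\epsilon)})$ \cite{Paturi,dW}.

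(b) We use two known facts about algorithms with $k$ quantum queries.
\begin{enumerate}
\item Consider a function whose values are drawn independently from a fixed distribution. Replace it by drawing only $r$ values and assigning to each argument one of them uniformly and independently. This changes the output distribution by $O(k^3/r)$ \cite{Zhandry}.
\item For a uniformly random function with a range of size $d$, the probability of outputting $k+1$ distinct arguments with their correct values is at most $(k+1)/d$ \cite{BZ}.
\end{enumerate}

Let $|\mathcal Y|=d$ be a power of two, and predict the uniform distribution. Action $a$ draws a uniform seed, which forms the record, and shows its image under a function $f_a$. One epoch is thus one query to these functions. Choose an action $a_0$ and a subset $\mathcal Y_0$ of size $d/2$ uniformly. Draw the values of $f_{a_0}$ independently and uniformly from $\mathcal Y_0$, and those of every other $f_a$ from $\mathcal Y$.

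As the number of seeds grows, $D_t$ tends in probability to $1-1/\sqrt2<1$. Every classical history has $y_{a_0}\in\mathcal Y_0$. A procedure with error at most $1/10$ would therefore achieve this event with probability at least $9/10-o(1)$.

Suppose that it uses $k\le t/2$ epochs. For fixed $a_0$ and $\mathcal Y_0$, apply the first fact to every $f_a$, at a total cost of $O(tk^3/r)$ in probability. The drawn values form a table with $t$ rows of length $r$. Given $a_0$ and the table, the output is independent of $\mathcal Y_0$, and a value outside row $a_0$ lies in $\mathcal Y_0$ with probability at most $1/2$.

Up to total variation distance $O(r^2/d)$, the table is uniform and independent of $a_0$. For a uniform table, the second fact and a union bound over positions show that more than $k$ of the outputs $y_a$ lie in their rows with probability at most $\binom t{k+1}r^{k+1}(k+1)/d$. Choose first $r$, then $d$ and then the number of seeds sufficiently large. We obtain
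\[
\Pr[y_{a_0}\in\mathcal Y_0]\le\frac12+\frac k{2t}+o(1)\le\frac34+o(1),
\]
a contradiction. \qed

\section{Two-action environment}\label{app:ex}

Two actions give binary rewards with probabilities $1/4+\theta$ and $1/4-\theta$ in an unknown order, where $0<\theta\le1/8$. The classical agent keeps a score for each action. It plays the leading action with probability $3/4$ and plays uniformly at a tie. A reward for action $a$ raises its score by $1/\Pi(a)$. This agent is reward-driven. With $Q_l=1/4+\theta/2$, its policy is good exactly when the better action leads.

Let $x_t$ be the lead of the better action. Its increments lie in $[-4,4]$ and have conditional mean $2\theta$. By Hoeffding's lemma, $\exp(-\theta x_t/8+\theta^2t/8)$ is a supermartingale. Hence $\Pr[T>t]\le e^{-\theta^2t/8}$ and $\av{T}_c=O(\theta^{-2})$.

Conversely, the laws of the first $j$ rewarded actions under the two orders have relative entropy $O(j\theta^2)$. For $j$ a small constant times $\theta^{-2}$, their total variation distance is at most $1/3$. By symmetry, the policy after $j$ rewards is then good with probability at most $2/3$. Thus
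\[
\av{J}=\Theta(\theta^{-2}),\qquad\av{T}_c=\Theta(\theta^{-2}).
\]
A hybrid agent that spends at least one epoch on each reward, as in Ref.~\cite{HW}, needs $\Omega(\theta^{-2})$ epochs to carry out this training.

The predictor that assigns reward probability $1/4$ to both actions has $d=2$ and $\ell_t=O(\theta^2)$. Therefore $\av{D}=O(1)$, and Theorem~\ref{thm:main} gives a good policy with probability at least $9/10$ after
\[
O(1/\theta)=O\bigl(\sqrt{\av{T}_c}\bigr)
\]
epochs. This matches the cost of distinguishing the two reward probabilities by any quantum algorithm \cite{Belovs}, and it is reached with the classical update rule unchanged and without knowledge of $\theta$.

\end{document}
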